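# Local free energy without a potential in socio-economic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models in which several groups of agents move between sites by a logit rule have a local free energy when the utilities derive from a potential. We show that a potential is not necessary, and we determine the exceptions. We work at exponential order in the number of agents per site, with analytic utilities, and require the same free energy for all sufficiently small populations. The stationary distribution then factorizes over sites exactly when the groups split into alliances and pairs of rival classes. Allies share a utility obtained from a potential model by an explicit transformation, while rivals have opposite utilities of one specific form. The list is proved to be complete when the connected graph of moves has an odd cycle or two identical adjacent sites. The models in it that lack a potential break detailed balance even macroscopically, and their chemical potential differs from the entropy-corrected utility.

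---

Statistical physics describes a large system by adding up the free energies of its parts. Economic agents maximize their own utility rather than a global quantity, so it is not obvious that a city can be described in this way. It can be when individual gains are the increments of a potential [1,2]. For agents moving by a logit rule, Lemoy, Bertin and Jensen [3] showed that the stationary distribution then factorizes over sites, and that the utility, corrected by an entropic term, is a chemical potential.

With several groups, a potential exists only if the groups affect each other reciprocally. Ref. [3] states that factorization is lost otherwise. Its simulations nevertheless show a uniform chemical potential, which the authors relate to short-range correlations and to a possible restoration of detailed balance.

Related work supports the expectation that factorization requires a potential. The classical product measures of two-species zero-range processes rest on a symmetry condition of the same kind [4]. Guioth and Bertin derive additive large deviation functions from macroscopic detailed balance, and find non-additive ones when it fails [5]. The explicitly solvable "locally Gibbs" systems of Budhiraja *et al.* [6] may be irreversible, but for logit rates their defining condition is again the existence of a potential. Recent perturbative calculations show that non-reciprocal conserved mixtures generically have long-range correlations and a non-local stationary measure [7,8]. These results do not say what the exceptions are.

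In this letter we ask for which utilities a local free energy exists, and we answer for any number of groups. A simple exception is a city where two groups have the same utility

$$u_q=T\ln\frac{(\psi_q+\rho_{q1})(\psi_q-\rho_{q2})}{\psi_q},$$

with constants $\psi_q$ exceeding the total density of group 2. Everyone seeks the first group and avoids the second, so there is no potential. Yet the stationary distribution factorizes at exponential order. We derive the general classification and then return to urban examples.

## Model and dynamics

We use the model of [3]. There are $m$ groups and $Q\ge2$ sites, which form a connected graph. Site $q$ holds $n_{qi}=H\rho_{qi}$ agents of group $i$, with utility $u_{qi}(\rho_q)$, where $\rho_q=(\rho_{q1},\dots,\rho_{qm})$. Each agent moves to each adjacent site at rate

$$W=\frac{1}{1+e^{-\Delta U/T}},\tag{1}$$

where $\Delta U$ is the change of its own utility. We take $T>0$ as the unit of utility. The utilities are real-analytic near $\rho_q=0$. They derive from a potential when

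$$\frac{\partial u_{qi}}{\partial\rho_{qj}}=\frac{\partial u_{qj}}{\partial\rho_{qi}}.\tag{2}$$

Let $H\to\infty$, with the totals $\sum_q\rho_{qi}$ converging to $M_i>0$. The configurations $x=\{\rho_{qi}\}$ fill a polytope $\mathcal X_M$, and $\mathcal P_H$ denotes the stationary distribution. We say that the model *factorizes* on a box $D=\prod_i[0,\bar M_i]$, with $\bar M_i>0$, if there are continuous functions $l_q$ on $D$ such that

$$\frac1H\ln\mathcal P_H(x)=\sum_qf_q(\rho_q)-\text{const}(M)+o(1),\qquad f_q=l_q-\sum_i\rho_{qi}\ln\rho_{qi},\tag{3}$$

uniformly in $x$, for every positive $M\in D$. This is the form found in [3], except that no relation between $l_q$ and the utilities is imposed.

We first turn (3) into an equation. Let $\omega$ be the vector describing a move of group $i$ from $q$ to $q'$, and put $\Delta_\omega u=u_{q'i}-u_{qi}$. Given an analytic function $L(x)$, with derivative $\partial_\omega L$ along $\omega$, define

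$$r_\omega=\frac{\rho_{qi}}{1+e^{-\Delta_\omega u}},\qquad r^*_\omega=r_\omega\,e^{\partial_\omega L-\Delta_\omega u},\qquad z_{qi}=\rho_{qi}\,e^{-\partial L/\partial\rho_{qi}}.$$

Set $I=\sum_{q,i}\rho_{qi}\ln\rho_{qi}-L$. Let $Z\subset\mathcal X_M$ be the set where every $z_{qi}$ is independent of $q$. It lies in the interior of $\mathcal X_M$ and is the critical set of $I$. The Hamilton–Jacobi equation of large deviation theory [9,10] reads

$$\sum_\omega r^*_\omega=\sum_\omega r_\omega.\tag{4}$$

The following lemma justifies its use, including when there are several stable states.

**Lemma 1.** *Suppose that the utilities and $L$ are analytic on $\mathcal X_M$, that (4) holds there, and that $r^*_\omega=r_\omega$ on $Z$ for all $\omega$. Then $H^{-1}\ln\mathcal P_H\to-I+\min I$ uniformly.*

*Proof.* We identify the state spaces with subsets of $\mathcal X_M$ by rescalings that tend to the identity. Let $\pi_H\propto e^{HL}/\prod n_{qi}!$, normalized so that $\pi_H=e^{-HI+o(H)}$.

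Stationarity gives $\mathcal P_H(x+\omega/H)\ge c\rho_{qi}\mathcal P_H(x)$ for some $c>0$. Transferring $\delta H$ agents across an edge therefore changes $H^{-1}\ln\mathcal P_H$ by $O(\delta\ln(1/\delta))$ for small $\delta$. Along subsequences, $H^{-1}\ln(\mathcal P_H/\pi_H)$ thus converges uniformly to a continuous function $J$. It suffices to show that $J$ is constant, since normalization then fixes its value.

Let $p$ be a subgradient of $J$ at an interior point: $p=\nabla\chi$, where $\chi$ is smooth and $J-\chi$ has a local minimum, which we may take to be strict. Writing the stationary master equation at the nearby discrete minimizers and using (4), we obtain

$$\sum_\omega r^*_\omega\,(e^{p\cdot\omega}-1)\le0.\tag{5}$$

We use two standard facts about continuous functions [11]. If all subgradients in a ball have norm at most $\varepsilon$, the function is $\varepsilon$-Lipschitz there. If all subgradients satisfy $p\cdot V\le0$ for a smooth vector field $V$, the function is non-increasing along the flow of $V$.

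In the interior one has $r_{-\omega}=r^*_\omega e^{\partial_\omega I}$. Hence $r^*_\omega=r^*_{-\omega}>0$ on $Z$, and (5) forces $p\to0$ as $Z$ is approached. The compact analytic set $Z$ has finitely many components, each connected by rectifiable arcs [12]. So $J$, like $I$, is constant on each of them.

We claim that on any component $U$ of a set $\{I<a\}$,

$$\min_{Z\cap U}J\le J\le\max_{Z\cap U}J.\tag{6}$$

For the lower bound, consider the flow of $V=\sum_\omega r^*_\omega\omega$. It preserves $\mathcal X_M$ and enters the interior at once. By (5), $J$ does not increase along it. Moreover

$$V\cdot\nabla I\le\sum_\omega r^*_\omega(e^{\partial_\omega I}-1)=0,$$

with equality only on $Z$. Trajectories starting in $U$ therefore accumulate in $Z\cap U$, which gives the bound.

For the upper bound, fix $x\in U\setminus Z$, $a'\in(I(x),a)$ and $\tau\in(0,1)$. The generator applied to $\pi_H^{-\tau}$ gives $H\pi_H^{-\tau}(A_\tau+o(1))$ uniformly, where

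$$A_\tau=\sum_\omega\big[r_\omega^{1-\tau}(r^*_{-\omega})^\tau-r_\omega\big].$$

By (4) and the arithmetic–geometric mean inequality, the continuous function $A_\tau$ is negative off $Z$. Consider the test function equal to $\min(\pi_H^{-\tau},e^{\tau Ha'})$ on $U$ and to $e^{\tau Ha'}$ elsewhere. Where it equals its maximum, its drift is non-positive. Elsewhere, for large $H$, its drift is at most that of $\pi_H^{-\tau}$. The stationary mean drift vanishes, so the negative contribution at $x$ must be compensated near $Z\cap U$. Hence

$$J(x)-(1-\tau)I(x)\le\max_{Z\cap U}\,[J-(1-\tau)I].$$

Letting $\tau\to1$ proves (6).

Suppose finally that $J$ is not constant on $Z$. By compactness there is a smallest $a$ for which one component of $\{I\le a\}$ contains two points of $Z$ with different values of $J$. By minimality and (6), $J$ takes its values on $\{I<a\}$ in the finite set $J(Z)$. A point with $I=a$ either lies in $Z$ or, following the flow, lies in the closure of $\{I<a\}$. So $J$ takes finitely many values on $\{I\le a\}$ and is constant on its components, a contradiction. Thus $J$ is constant on $Z$, and everywhere by (6). ∎

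At low density a solution always exists, although it need not be a sum over sites. The proof adapts a classical invariant manifold argument [13].

**Lemma 2.** *There is a function $L$, analytic near $x=0$, that satisfies the hypotheses of Lemma 1 for all small positive $M$.*

*Proof.* On the affine space of configurations with totals $M$, of either sign, consider the Hamiltonian

$$K(x,\eta)=\sum_\omega r_\omega\,(e^{\eta\cdot\omega-\Delta_\omega u}-1).$$

The inverse function theorem gives a point $x_M$ near $0$ at which each $\rho_{qi}e^{-u_{qi}}$ is independent of $q$. There $r_\omega=r_{-\omega}$, so $(x_M,u(x_M))$ is a rest point with $K=0$.

At $M=0$ the linearized flow is block triangular. Its $x$ block is the forward equation of independent irreducible walks, restricted to zero totals, and has eigenvalues with negative real parts. The other block has the opposite eigenvalues. The stable manifold is therefore a graph over a fixed neighbourhood of $x=0$, jointly analytic in $x$ and $M$. It is Lagrangian and lies in $K=0$. It thus has the form $\eta=\nabla L$, where $L$ solves (4) and is normalized by $L(x_M)=0$.

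For small positive $M$ the entropy makes $I$ strictly convex. Hence $Z=\{x_M\}$, where $r^*_\omega=r_\omega$. ∎

## Utility and local free energy

We can now state the main result. Site indices on densities are omitted, and $\rho_C=\sum_{i\in C}\rho_i$ for a set $C$ of groups. There are two constructions.

*Alliances.* Take disjoint sets $C$ of groups, and a real constant $b_i$ for each of their members. At each site take an analytic function $\Lambda_q$ of variables $R_C$, one per alliance. It defines a potential model with utilities $v_C=\partial\Lambda_q/\partial R_C$ and fugacities $\xi_C=R_Ce^{-v_C}$. Introduce variables $R_i$ through

$$R_C=\sum_{i\in C}R_i,\qquad \rho_i=R_i\,(1-b_i\xi_C),\tag{7}$$

which is an invertible change of variables near $0$. All members of $C$ receive the utility

$$u_{qi}=v_C+2\ln\theta_C,\qquad \theta_C=\frac{\rho_C}{R_C}=1-e^{-v_C}\sum_{j\in C}b_jR_j.\tag{8}$$

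Potential models correspond to alliances of one group with $b_i=0$.

*Rivals.* Take two disjoint non-empty sets $C_\pm$ of groups, with total densities $\rho_\pm$, and a constant $\psi>0$ common to all sites. Their utilities are

$$u_{qi}=\pm\ln\frac{\psi-\rho_+}{\psi+\rho_-},\qquad i\in C_\pm.\tag{9}$$

**Theorem.** *Let the utilities be analytic near $0$. Suppose that the connected graph of moves has an odd cycle, or two adjacent sites with the same utility functions. The model factorizes on some box if and only if the groups can be partitioned into alliances and rival pairs so that (7)–(9) hold near $0$, up to additive constants in $u_{qi}$ that depend only on $i$. One can then take*

$$\begin{aligned}l_q={}&\Lambda_q+\sum_C\Big[(R_C-\rho_C)(1-v_C)+\sum_{i\in C}\rho_i\ln\big(\theta_C(1-b_i\xi_C)\big)\Big]\\&+\sum_{\rm pairs}\Big[(\psi+\rho_-)\ln(\psi+\rho_-)-(\psi-\rho_+)\ln(\psi-\rho_+)\Big].\end{aligned}\tag{10}$$

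*On any connected graph, these models factorize on every box to which the utilities and the $l_q$ extend analytically.*

The hypothesis on the graph covers every city with $Q\ge3$ in which all moves are allowed, and every homogeneous city. The proof has five steps.

**1. Reduction to one edge.** Suppose that the model factorizes. By Lemmas 1 and 2, $\sum_ql_q(\rho_q)=L(x)+c(\sum_q\rho_q)$ at low density, with $c$ continuous. Differentiating in $\rho_{1i}$ and $\rho_{2j}$, in the sense of distributions, shows that the Hessian of $c$ extends analytically near $0$. So do $c$ and the $l_q$, and $\sum_ql_q$ solves (4).

At each site we use $z_i=\rho_ie^{-\partial l_q/\partial\rho_i}$ as coordinates near $0$, and write $\partial_i=\partial/\partial z_i$. Define

$$g_{qi}=e^{-u_{qi}},\qquad h_{qi}=e^{\partial l_q/\partial\rho_i-u_{qi}},\qquad \Pi_q=l_q+\sum_i\rho_i\Big(1-\frac{\partial l_q}{\partial\rho_i}\Big).$$

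The pressure $\Pi_q$ satisfies

$$\partial_i\Pi_q=\rho_i/z_i=h_{qi}/g_{qi}.\tag{11}$$

Since $r_\omega=z_{qi}h_{qi}/(g_{qi}+g_{q'i})$ and $r^*_\omega=r_\omega h_{q'i}/h_{qi}$, Eq. (4) becomes

$$\sum_{\{q,q'\}}\sum_i\frac{(z_{qi}-z_{q'i})(h_{qi}-h_{q'i})}{g_{qi}+g_{q'i}}=0,$$

where the outer sum runs over edges. Differentiate in $z_{qi}$ at a configuration where all sites have the same $z$. The result says that $q\mapsto h_{qi}(z)$ is harmonic for positive edge weights. Hence $h_{qi}=h_i(z)$ is the same function at all sites.

Mixed derivatives in $z_q$ and $z_{q'}$ show that each edge term is a function of $z_q$ plus a function of $z_{q'}$. It vanishes with its gradient on the diagonal, so it is zero. Thus, for adjacent $q,q'$ and all small $z,z'$,

$$\sum_i\frac{\Delta z_i\,\Delta h_i}{g_{qi}(z)+g_{q'i}(z')}=0,\tag{12}$$

where $\Delta$ is the value at $z$ minus the value at $z'$. Varying a single coordinate gives $\partial_ih_i=0$.

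Adding a common linear function to the $l_q$, we take $h_i(0)=1$. We may still add a constant to the utility of group $i$, together with the matching linear term in $l_q$. This multiplies $z_i$ and $g_{qi}$ by the same positive factor, and we call it a rescaling.

**2. Two groups.** Let $z$ and $z'$ differ only in coordinates $i$ and $j$. On this plane $X=h_j$ depends only on $z_i$, and $Y=h_i$ only on $z_j$. Eq. (12) reads $\Phi_q(z,z')+\Phi_{q'}(z',z)=0$, where

$$\Phi_q(z,z')=g_{qi}(z)\frac{\Delta X}{\Delta z_i}+g_{qj}(z)\frac{\Delta Y}{\Delta z_j}.$$

Going around an odd cycle, or using two identical adjacent sites, gives the same relation with $q'=q$ at one site. It then propagates to all sites. Dropping the index $q$ and letting $z'\to z$, we get

$$g_i\,\partial_ih_j+g_j\,\partial_jh_i=0.\tag{13}$$

Call $i$ and $j$ *linked* if $\partial_ih_j\not\equiv0$. This relation is symmetric. For linked groups and generic values of the other coordinates, (13) shows that $dX/dz_i$ and $dY/dz_j$ never vanish. We can write $z_i=A(X)$, $z_j=B(Y)$, $g_i=G\dot A$ and $g_j=-G\dot B$, where dots denote derivatives. With $G'=G(X',Y')$, the equation is

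$$\big[G\dot A(X)+G'\dot A(X')\big]\frac{\Delta X}{\Delta A}=\big[G\dot B(Y)+G'\dot B(Y')\big]\frac{\Delta Y}{\Delta B}.\tag{14}$$

By (11), $d\Pi=(Y\,dX-X\,dY)/G$ on the plane. This form is closed, so $G$ is homogeneous of degree two.

Suppose that $A$ and $B$ are not both affine, say $\ddot B\not\equiv0$. At $X'=X$, Eq. (14) gives

$$G\int_Y^{Y'}(Y'-t)\ddot B(t)\,dt=G'\int_Y^{Y'}(t-Y)\ddot B(t)\,dt.\tag{15}$$

Expanding in $Y'-Y$ yields $\partial_Y\ln|G|=-\frac13\partial_Y\ln|\ddot B|$, which is independent of $X$. By homogeneity, $G\propto X^{2-\gamma}Y^\gamma$ and $\ddot B\propto Y^{-3\gamma}$ for a constant $\gamma$. With $Y'/Y=e^{2\eta}$, Eq. (15) becomes

$$\cosh((1-\gamma)\eta)\,\frac{\sinh((1-3\gamma)\eta)}{(1-3\gamma)\eta}=\cosh(\gamma\eta)\,\frac{\sinh((2-3\gamma)\eta)}{(2-3\gamma)\eta}.$$

The terms of order $\eta^4$ in the logarithms give $\gamma(1-\gamma)(1-2\gamma)=0$.

If $A$ were affine, (15) would also hold for $X'\ne X$, forcing $\gamma=2$. So $A$ is not affine, and by symmetry $2-\gamma\in\{0,\frac12,1\}$. Hence $\gamma=1$, and

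$$A=a_0+a_1X+a_2/X,\qquad B=c_0+c_1Y+c_2/Y,\qquad a_2c_2\neq0.$$

Subtracting $G+G'$ from both sides of (14) leaves $a_2/(a_1XX'-a_2)=c_2/(c_1YY'-c_2)$. Therefore $a_1=c_1=0$.

By analyticity, each link has one of two types on all its generic planes:

- *Affine:* $h_i$ and $h_j$ are affine, $g_i/g_j$ is constant, and $g_i$ is homogeneous of degree two in $(h_i,h_j)$.
- *Inverse:* $1/h_i$ and $1/h_j$ are affine, and $\Pi=\kappa\ln(h_i/h_j)+\text{const}$ with $\kappa\ne0$.

The constants may still depend on the other coordinates. The type is determined by $h$, so it is the same at all sites.

**3. Three groups.** Let $k$ be linked to two groups $i$ and $j$. Fix the remaining coordinates at generic values, and work near a generic point.

Suppose first that the link $kj$ is inverse. Let $s$ be $z_k$ minus the zero of the affine function $z_k\mapsto1/h_j$. Up to factors independent of $z_k$, we have $\partial_k\Pi\propto1/s$, and so $g_k\propto s$. If $ki$ is also inverse, then $1/h_i$ has the same zero, namely the pole of $\partial_k\Pi$. By (13), $g_a\propto s^{\pm1}$ for $a=i,j$, with the upper sign for an affine link.

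Each of the three terms of (12) is therefore a fractional linear function of $z_k$. Its denominator vanishes at $s=-\lambda s'$, for some $\lambda>0$ independent of $z_k$ and $z_k'$. At that point its numerator is, generically, a non-constant affine function of $s'$, so there is a true pole. Three such terms can sum to zero only if all three poles coincide. Equality of the three values of $\lambda$ says that $g_ag_k^{\mp1}$ takes the same value at $(q,z)$ and at $(q',z')$. Hence

$$g_a=C_a\,g_k^{\pm1},\qquad a=i,j,\tag{16}$$

with $C_a$ independent of $z_i,z_j,z_k$.

*If both links are inverse, then $i,j$ are unlinked and $\partial_i\partial_j(1/h_k)=0$.* Here $\partial_k\Pi=\kappa/s$ is independent of $z_i$ and $z_j$, and $\partial_a\Pi=\kappa\,\partial_a\ln h_k$. Eqs. (11) and (16) give $h_a=-C_a\kappa^2\,\partial_a(1/h_k)/s$. Substituting in (13) for the pair $i,j$ proves both assertions.

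*The two links cannot have different types.* Let $kj$ be inverse and $ki$ affine. The pair $ij$ is not an inverse link, by the previous case applied at $j$. It is not an affine link, because $g_i/g_j\propto g_k^2=(h_k/\partial_k\Pi)^2$ depends on $z_j$. So it is unlinked, and $\partial_ih_k=-\partial_kh_i/C_i$ is independent of $z_j$. But $1/h_k$ is affine and non-constant in $z_j$, so the rational function $\partial_ih_k$ tends to zero as $z_j\to\infty$. It thus vanishes, a contradiction.

*If both links are affine, then $\partial_i\partial_jh_k=0$.* Suppose that $i,j$ are linked, necessarily by an affine link. The ratios $g_i/g_j$, $g_j/g_k$ and $g_k/g_i$ each depend on a different single variable, and their product is one. They are therefore constant. Applying (13) three times gives $\partial_i\partial_jh_k=-\partial_i\partial_jh_k$.

Suppose instead that $i,j$ are unlinked and $\partial_i\partial_jh_k\neq0$. Then $h_k\propto t_it_j+\text{const}$, where $t_i,t_j$ are translates of $z_i,z_j$. Put $g=g_{qk}(z)$ and $g'=g_{q'k}(z')$. Eliminating $g_i$ and $g_j$ by (13) turns (12) into

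$$\frac{\Delta(t_it_j)}{g+g'}=\frac{\Delta t_i}{g/t_j+g'/t_j'}+\frac{\Delta t_j}{g/t_i+g'/t_i'}.$$

Clearing denominators gives $\Delta t_i\,\Delta t_j\,(g'^2t_it_j-g^2t_i't_j')=0$. So $g\propto|t_it_j|^{1/2}$ is independent of $z_k$. Homogeneity in $(h_k,h_i)$ then requires $g\propto h_k^2$ as a function of $t_i$. This is impossible, since $h_k$ is affine in $t_i$.

**4. Identification of the utilities.** By step 3, all links in a connected component $C$ of the link graph have the same type.

Consider a component with affine links, or a single unlinked group. All second derivatives of its $h_i$ vanish. By (13) the ratios $g_{qi}/g_{qj}$ are constants independent of $q$, and we rescale them to one. Then $h_i=1+\sum_{j\in C}a_{ij}z_j$, with $a_{ij}=-a_{ji}$.

By (11), the form $\alpha=\sum_{i\in C}h_i\,dz_i$ has an integrating factor, so $\alpha\wedge d\alpha=0$. At $z=0$ this reads $a_{ij}+a_{jk}+a_{ki}=0$, that is, $a_{ij}=b_j-b_i$. Thus

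$$h_i=1+\sum_{j\in C}(b_j-b_i)z_j,\qquad\alpha=\frac{d\xi_C}{\theta_C^2},\qquad\text{where}\quad\theta_C=\frac1{1+\sum_{j\in C}b_jz_j},\quad\xi_C=\theta_C\sum_{j\in C}z_j.\tag{17}$$

So $\Pi_q$ depends on the coordinates of $C$ only through $\xi_C$.

Now consider a component with inverse links. Its functions $1/h_i$ are affine. If $i$ and $j$ have a common neighbour $k$, then $1/h_i$ and $1/h_j$ have the same zero in $z_k$ and equal one at the origin. They therefore coincide, and $i,j$ have the same neighbours. The component is thus complete bipartite, with sides $C_\pm$, and $h_i=1/Y_\mp$ on $C_\pm$, where $Y_\pm$ is affine in the coordinates of $C_\pm$.

On each plane, $\Pi_q=\psi\ln(Y_+/Y_-)+\text{const}$. Two links sharing a group $k$ have the same $\psi$, since it can be read from $\partial_k\Pi_q$. So $\psi$ is common to all links and independent of the coordinates of $C$. Using $\partial_i\Pi_q>0$, rescaling, and exchanging the sides if necessary, we get $\psi>0$ and $Y_\pm=1\pm\sum_{C_\pm}z_i$. Then $g_{qi}=Y_\pm/(\psi Y_\mp)$ on $C_\pm$, and the component contributes to (12) the amount

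$$\Delta Y_+\Delta Y_-\left[\frac1{Y_+'Y_-/\psi+Y_+Y_-'/\psi'}-\frac1{Y_+Y_-'/\psi+Y_+'Y_-/\psi'}\right].\tag{18}$$

If $z'$ differs from $z$ in at most one coordinate outside $C$, no other component contributes, and (12) forces $\psi=\psi'$. Hence $\psi$ depends neither on $z$ nor on the site. Eq. (11) gives $Y_\pm=\psi/(\psi\mp\rho_\pm)$, and (9) follows up to the constant $\ln\psi$.

We have shown that

$$\Pi_q=F_q(\{\xi_C\})+\sum_{\rm pairs}\psi\ln(Y_+/Y_-).\tag{19}$$

Define $e^{v_C}=\partial F_q/\partial\xi_C$ and $R_i=e^{v_C}\theta_Cz_i$, so that $R_C=\xi_Ce^{v_C}$. The function $\Lambda_q=F_q-\sum_CR_C(1-v_C)$ satisfies $d\Lambda_q=\sum_Cv_C\,dR_C$. Also

$$\partial_i\Pi_q=e^{v_C}\theta_C^2h_i=e^{v_C}\theta_C(1-b_i\xi_C).$$

Together with (11), this gives (7) and (8). Finally,

$$l_q=\Pi_q+\sum_i\rho_i(\ln\partial_i\Pi_q-1)\tag{20}$$

gives (10), up to linear terms that are the same at all sites.

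**5. The converse.** Given $\Lambda_q$, the $b_i$ and the constants $\psi$, put $F_q=\Lambda_q+\sum_CR_C(1-v_C)$. Define $\Pi_q$ by (19), $\rho_i=z_i\partial_i\Pi_q$, and $l_q$ by (20). The computations of step 4 recover the utilities (8) and (9), with the same functions $h_i$.

In (12), the terms of an alliance have a common denominator, and their numerators add up to

$$\sum_{i,j\in C}(b_j-b_i)\,\Delta z_i\,\Delta z_j=0.$$

A similar cancellation of antisymmetric couplings occurs in entropy estimates for continuum models [14]. The contribution (18) of each rival pair also vanishes. So $\sum_ql_q$ solves (4). Since $h$ is the same function of $z$ at all sites, $r^*_\omega=r_\omega$ on $Z$. These identities persist under analytic continuation to a box, and Lemma 1 gives (3). ∎

## Two chemical potentials

In a factorized model, the most probable configurations maximize $\sum_qf_q$ at fixed totals. Up to an additive constant, the Lagrange multipliers are $\mu_i=-\ln z_i$. These are the thermodynamic chemical potentials. The quantity introduced in [3] is, up to the same constant,

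$$\lambda_i=u_{qi}-\ln\rho_{qi}=\mu_i-\ln h_i(z).\tag{21}$$

Both are uniform across the city. They agree up to constants exactly when $h$ is constant.

Macroscopic detailed balance [5] is the relation $r^*_\omega=r_\omega$ at all configurations. It too holds exactly when $h$ is constant, which is equivalent to (2). By step 4, this happens only if there are no rivals and the $b_i$ are equal within each alliance. All other models of the theorem have a local free energy and remain irreversible as $H\to\infty$.

The common tangent construction can also be carried out. Two positive density vectors share a tangent plane of $f_q$ when they have the same $z$ and the same $\Pi_q$. In a model made of alliances,

$$z_i=\frac{\rho_i}{\rho_C}\,\frac{\xi_C}{1-b_i\xi_C},\qquad\Pi_q=F_q.$$

They therefore share a tangent plane exactly when each alliance has the same composition in both, and their variables $R_C$ share a tangent plane in the potential model $\Lambda_q$.

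## Urban models with two types of agents

The one-group monocentric city of [3] has utility $v_q(R)=Y-cd_q-\sigma p(R)$. Here $Y$ is the income, $cd_q$ the commuting cost and $\sigma p$ the rent, which we take to be analytic and non-decreasing on $[0,\infty)$. Form an alliance of two groups with $b_1=0$ and $b_2=-\beta<0$. Eqs. (7) and (8) become

$$R=\rho_1+\frac{\rho_2}{1+\beta Re^{-v_q(R)}},\qquad u_{q1}=u_{q2}=v_q(R)+2\ln\frac{\rho_1+\rho_2}{R}.$$

The right-hand side of the first equation is non-increasing in $R$. There is thus a unique solution $R\ge0$, analytic on the whole quadrant, and the arguments of the logarithms in (10) are positive. This city factorizes at all densities. It has no potential, since the two sides of (2) differ by $2\beta e^{-v_q(0)}$ at the origin.

The example of the introduction corresponds to $e^{v_q}=\psi_q+R$, $b_1=0$ and $b_2=1$. For $M_2<\min_q\psi_q$, it factorizes with

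$$l_q=(\psi_q+\rho_1)\ln(\psi_q+\rho_1)-(\psi_q-\rho_2)\ln(\psi_q-\rho_2).$$

At exponential order the two groups are statistically independent, although each influences the moves of the other.

The non-potential model simulated in [3] has $u_{qi}=Y_i-cd_q-\sigma_ip_0\ln(1+\rho_1)$. If it factorized, the definition of $h$ would give

$$\frac{\partial\ln h_1}{\partial\rho_2}-\frac{\partial\ln h_2}{\partial\rho_1}=-\sigma_2p_0\neq0\qquad\text{at }\rho=0.$$

By step 1, $h$ is a site-independent function of $z$, and $dz_i=e^{cd_q-Y_i}d\rho_i$ at the origin. The left-hand side is thus proportional to $e^{cd_q}$, while the right-hand side does not depend on $q$. When commuting costs vary, this model does not factorize in the sense of (3) on any connected graph. Its $\lambda_i$ are nevertheless uniform at low density, because Lemmas 1 and 2 show that $\mathcal P_H$ concentrates at $x_M$.

## Discussion

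Three properties that hold together in potential models are in general distinct. Uniformity of the entropy-corrected utility holds at low density for all analytic utilities. A local free energy exists, under the hypotheses of the theorem, precisely for alliances and rivals. Among those models, macroscopic detailed balance holds only when there is a potential.

The exceptions to the generic non-locality found in [7,8] thus form, for logit dynamics, an infinite-dimensional family: every analytic potential model generates non-potential ones near zero density through (7) and (8). They are nevertheless strongly constrained. With two groups and no potential, factorization requires utilities that are either equal or opposite, up to a constant.

The classification concerns the exponential order in $H$ and free energies valid down to zero density. It does not assert exact product measures at finite $H$. Its necessity part also leaves open bipartite cities in which all adjacent sites differ. Finally, Eq. (12) uses the precise form of the logit rule, and other decision rules with the same equilibrium states may have different exceptions.
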